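# A Sharp Threshold for Transfer through Tied Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

With tied embeddings, a language model updates the vector of a token even if that token only occurs as a label. Can the model then use the token as an input? The existing guarantee is approximate, assumes a bound on the learned vectors, and concerns a model that represents only reversible chains. We answer the question exactly for a shared embedding that is read through trainable input and output projections. For nondegenerate transition laws with bounded low-rank logits, gradient descent from Gaussian initialization approaches one particular completion of the logit table, to any prescribed accuracy. The required embedding dimension depends neither on the vocabulary size nor on the accuracy. This completion is correct on all unseen states if and only if an explicit matrix inequality holds.

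Under ordinary weight decay, the inequality gives a sharp threshold for the fraction $p$ of randomly observed states. The threshold is never below $1/2$, and it equals $1/2$ exactly when the ground-truth interaction matrix is normal. In that case, the unseen logits are asymptotically the true logits multiplied by $\min\{1,p/(1-p)\}$. Weakening the decay on unseen tokens gives exact transfer from a number of observed states independent of the vocabulary size. Finally, the obstruction at $1/2$ persists for minimum-norm transformers of any depth without normalization layers.

## 1 Introduction

Weight tying uses one vector per token both to read the context and to score the next token (Press & Wolf, 2017; Inan et al., 2017). Choi, Wang & Huang (2026) identified a benefit beyond saving parameters. They train $\operatorname{softmax}(XX^\top)$ on a constant fraction of the $V$ current states and bound its loss on the remaining states, which appear in training only as labels. Their bound needs an embedding dimension of order $V^{2/3}$ and is conditional on the learned embeddings being bounded.

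In that model nothing lies between the two uses of the embedding, so the predicted chain is always reversible. To express word order, a model must transform the embedding between reading and writing. Such a transformation can also undo the tying. The model may store the two roles of a token in different coordinates, and a token that was never read then learns nothing about its input role. Whether this happens is decided by training, which leads to our question:

> *When does training make a tied model read correctly the tokens that it has only been taught to write?*

We study the simplest model in which this choice arises. A shared embedding $X$ gives the input embedding $XW_1$ and the output embedding $XW_2$, and all three matrices are trained. This is a factored one-token version of the log-bilinear model of Mnih & Hinton (2007). We make four contributions.

- **The limit of training.** Gradient descent without injected noise approaches a unique logit table $Z^\infty$, which is Bayes-optimal on the observed states. A constant embedding dimension suffices, and no property of the learned embeddings is assumed (Theorems 4.1 and 4.2).
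- **An exact criterion for transfer.** We give a necessary and sufficient condition for $Z^\infty$ to be Bayes-optimal on the unseen states (Theorem 5.3). For a random observed set and ordinary weight decay, it requires a fraction $p_c\in[1/2,1)$ of the vocabulary (Corollary 5.4).
- **A remedy.** The threshold concerns the share of the weight decay carried by the observed tokens. After reweighting the decay, a constant number of observed states gives exact transfer.
- **Models with attention.** In a minimum-norm transformer without normalization layers, the observed tokens hold at least half of the squared norm of the embedding. With fewer than half of the tokens observed, transfer can therefore fail even between exact synonyms (Theorem 6.1).

## 2 Related Work

**Weight tying.** Our starting point is Choi et al. (2026), from whom we take the state-transition setting, the split into observed and unseen states, and the prediction gain. Their theorem allows any constant observed fraction. Our results show that this changes when trainable projections are present. Their guarantees hold in polynomial time, whereas ours describe limits. Projections around a tied embedding are used in practice (Press & Wolf, 2017; Lan et al., 2020). Lopardo et al. (2026) observe empirically that tied embeddings favor their output role.

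**Nuclear norms and missing blocks.** Weight decay on two factors induces a nuclear norm (Srebro et al., 2004), and dual certificates are the standard tool for the resulting completion problems (Candès & Recht, 2009). Capponi & Stojnic (2024) characterize the recovery of a missing block. The closest phenomenon is due to Huang et al. (2025). For a symbolic reasoning task with one-hot tokens, they show that the nuclear-norm solution has test margin at least $\min\{1,\sqrt{m_{\rm train}/m_{\rm test}}\}$. These completion problems are convex. In ours, the data constrain only a product of two blocks of the unknown matrix, up to softmax shifts, so the feasible set is nonconvex.

**Low-rank optimization.** We use the classical observation that an unused factor dimension turns second-order stationarity into dual feasibility (Burer & Monteiro, 2005; Journée et al., 2010). We also test the Hessian along a rotated copy of the ground truth, following Choi et al. (2026), and average over the rotation in the spirit of Mei et al. (2017).

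## 3 Problem Setup

Let $Q\in\mathbb R^{V\times V}$ be a transition table with positive entries. The current states are split into a nonempty observed set $\mathcal S$ of size $N$ and a nonempty unseen set $\mathcal U$. Every state can occur as a next state. The parameters are $X\in\mathbb R^{V\times d}$ and $W=[W_1,W_2]\in\mathbb R^{d\times 2k}$, and the model is
$$E=XW_1,\qquad U=XW_2,\qquad Z=EU^\top,\qquad P=\operatorname{softmax}(Z).$$
The softmax acts on rows, and $\mathcal L(Z)=Z(I-\mathbf 1\mathbf 1^\top/V)$ denotes row-centering. A subscript $\mathcal S$ or $\mathcal U$ selects rows. We write $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_\infty$ for the largest absolute entry.

The excess loss on a set $\mathcal A$ is $\mathcal E_{\mathcal A}(Z)=|\mathcal A|^{-1}\sum_{i\in\mathcal A}\operatorname{KL}(Q_{i,:}\|P_{i,:})$. The relative prediction gain is $g_{\mathcal A}(Z)=1-\mathcal E_{\mathcal A}(Z)/\mathcal E_{\mathcal A}(0)$.

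**Ground-truth class.** We call $Q$ *$(r,B,\kappa)$-regular* if
$$\mathcal L(\log Q)_{\mathcal S}=Z^\star=E^\star U^{\star\top},$$
where $E^\star\in\mathbb R^{N\times r}$ and $U^\star\in\mathbb R^{V\times r}$ have rows of norm at most $B$, and
$$E^{\star\top}E^\star\succeq\kappa^2NI,\qquad U^{\star\top}U^\star\succeq\kappa^2VI.$$

**Training algorithm.** Given $\rho\in(0,1)$, let $\nu_j=\rho/N$ on $\mathcal S$ and $\nu_j=(1-\rho)/(V-N)$ on $\mathcal U$. Put $D=\operatorname{diag}(\nu)$ and $\|X\|_D^2=\operatorname{tr}(X^\top DX)$. *Ordinary weight decay is the case $\rho=N/V$*, in which $D=I/V$. For $\mu,\gamma>0$, the objective and the updates are
$$\mathcal F=\mathcal E_{\mathcal S}(Z)+\frac\mu2\|X\|_D^2+\frac\gamma2\|W\|_{\rm F}^2,$$
$$X_{t+1}=X_t-h\nabla_X\mathcal F,\qquad W_{t+1}=W_t-h\eta\nabla_W\mathcal F.\tag{1}$$
The entries of $X_0$ and $W_0$ are independent $\mathcal N(0,1/d)$ variables, and all hyperparameters stay fixed. A *second-order stationary point* (SOSP) has zero gradient and a positive semidefinite Hessian.

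**Technical challenges.** The objective has a useless local minimum at the origin, so a landscape argument alone cannot prove success. Moreover, perfect fits on $\mathcal S$ can make very different predictions on $\mathcal U$. We must therefore (a) reach an essentially perfect fit with a dimension that does not grow with the accuracy, and (b) determine which fit is selected.

## 4 The Limit of Training

Call a pair $(E,U)$ *interpolating* if $\mathcal L(E_{\mathcal S}U^\top)=Z^\star$. Consider the problem
$$\min\Big\{\big\|D^{1/2}[E,U]\big\|_*:\ E,U\in\mathbb R^{V\times r},\ (E,U)\text{ interpolating}\Big\}.\tag{2}$$

**Theorem 4.1 (Selection).** *There is $\epsilon_0=\epsilon_0(r,B,\kappa)>0$ such that the following hold for all $V,\mathcal S,\rho$ and every $(r,B,\kappa)$-regular $Q$.*

*(a) Problem (2) has a solution, and all solutions have the same logit table $Z^\infty=EU^\top$.*

*(b) Let $k\ge r$, $d>2k$ and $\epsilon>0$. If $\mu\gamma$ is sufficiently small, every SOSP of $\mathcal F$ with $\mathcal E_{\mathcal S}\le\epsilon_0$ satisfies $\|Z-Z^\infty\|_\infty<\epsilon$.*

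Part (b) applies to any algorithm that reaches an SOSP with moderately small loss. It includes the case of one decay coefficient for all parameters, and $Z^\infty$ does not depend on the ratio $\mu/\gamma$. The next theorem shows that gradient descent reaches such a point.

**Theorem 4.2 (Training).** *Fix $r,B,\kappa$ and $\rho_0>0$. There are constants $\mu,k_0>0$ depending only on these, with the following property. Let $Q$ be $(r,B,\kappa)$-regular, and let*
$$\rho\in[\rho_0,1-\rho_0],\qquad k\ge k_0,\qquad d\ge8k,\qquad\epsilon>0.$$
*Choose $\gamma$, then $h$, then $\eta$ positive and sufficiently small. With probability at least $1-3e^{-d/32}$, the iterates (1) converge, and $\|Z_t-Z^\infty\|_\infty<\epsilon$ for all large $t$.*

Thus one dimension serves every vocabulary size and every accuracy. The required smallness of $\gamma,h,\eta$ may depend on the instance, on the dimensions and on $\epsilon$. We do not bound the number of iterations.

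### 4.1 Proof Overview

**Step 1: Extract a certificate.** Since $d>2k$, the projections leave an embedding direction unused. Testing the Hessian in this direction bounds the rescaled loss gradient in operator norm. This bound survives the limit $\mu\gamma\to0$.

**Step 2: Turn small loss into zero loss.** At a stationary point of the unregularized loss, the residual is orthogonal to the learned row and column spaces. We deduce that the symmetrized KL divergence $J$ satisfies $J\le CJ^{3/2}$, with $C$ independent of $V$ and $k$. Hence $J$ is zero or bounded away from zero.

**Step 3: Prove uniqueness.** Up to a rotation, two factorizations of $Z^\star$ differ by a positive definite matrix $T$. The certificate and the inequality $T+T^{-1}\succeq2I$ then give global optimality in (2), despite its nonconvexity.

**Step 4: Enter the low-loss region.** With $W$ held at its initial value, a maximum principle bounds every row of a stationary embedding. Every SOSP then has loss below $\epsilon_0$ at constant width. For small $\eta$, joint training follows this trajectory long enough to cross the same level.

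## 5 Transfer to Unseen States

Transfer requires a relation between the two roles of a state. We assume that they are governed by the same features.

**Definition 5.1 (Shared features).** The table $Q$ has *shared features* if $Q=\operatorname{softmax}(YAY^\top)$, where $Y\in\mathbb R^{V\times r}$, the matrix $A\in\mathbb R^{r\times r}$ is invertible, and the vectors $\hat y_i=(y_i,1)$ span $\mathbb R^{r+1}$ both on $\mathcal S$ and on $\mathcal U$.

Such a table is regular for some $B$ and $\kappa$. The ground truths of the tied model of Choi et al. have $A=I$. A general $A$ allows irreversible chains.

**Definition 5.2 (Reading share).** Among the factorizations $A=R_1R_2^\top$ into $r\times r$ matrices, take one that minimizes $\|[R_1,R_2]\|_*$. Set
$$M=(R_1R_1^\top+R_2R_2^\top)^{1/2},\qquad\Pi(A)=M^{-1}R_1R_1^\top M^{-1},\qquad p_c(A)=\lambda_{\max}(\Pi(A)).$$

The matrix $\Pi$ measures how much each feature is used for reading rather than writing. Lemma D.1 shows that it is well defined and that
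$$\tfrac12\le p_c(A)<1,\qquad p_c(A)=\tfrac12\iff AA^\top=A^\top A.$$
Every value in this range occurs: $A=\begin{pmatrix}0&a\\b&0\end{pmatrix}$ with $a\ge b>0$ has $p_c=a/(a+b)$.

**Theorem 5.3 (Exact criterion for transfer).** *Let $Q$ have shared features, in coordinates with $Y^\top DY=I$. Put $m=Y^\top D\mathbf 1$ and $\Pi=\Pi(A)$. Then $g_{\mathcal U}(Z^\infty)=1$ if and only if*
$$\sum_{i\in\mathcal S}\nu_i\,\hat y_i\hat y_i^\top\ \succeq\ \begin{pmatrix}\Pi&m\\m^\top&m^\top\Pi^{-1}m\end{pmatrix}.\tag{3}$$

For ordinary weight decay and centered features, a Schur complement turns (3) into
$$\frac1V\sum_{i\in\mathcal S}(y_i-\bar y_{\mathcal S})(y_i-\bar y_{\mathcal S})^\top\succeq\Pi,$$
where $\bar y_{\mathcal S}$ is the mean feature on $\mathcal S$. So covering every feature direction is not enough. In each direction, the observed states must supply at least the reading share of the total variance.

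Call a split *$\delta$-representative* if the averages of $\hat y_i\hat y_i^\top$ over $\mathcal S$ and over $\mathcal U$ are both within $\delta$ of the identity in operator norm.

**Corollary 5.4 (Sharp threshold).** *Fix an invertible $A$, a bound on the feature norms, and $p\in(0,1)$. Consider any sequence of tables $\operatorname{softmax}(YAY^\top)$ with $\delta$-representative splits, where $\delta\to0$ and $\rho\to p$.*

*(a) If $p>p_c(A)$, then eventually $\operatorname{softmax}(Z^\infty)=Q$.*

*(b) If $p<p_c(A)$, the mean squared error of the centered unseen logits tends to a positive constant.*

*(c) If $A$ is normal, then*
$$\Big\|Z^\infty_{\mathcal U}-\min\Big\{1,\frac p{1-p}\Big\}\,Y_{\mathcal U}AY^\top\Big\|_\infty\to0.$$

Suppose that the features are bounded, centered and whitened over the vocabulary, and that $\mathcal S$ is uniformly random. For fixed $\delta$, Hoeffding's inequality for sampling without replacement makes the split $\delta$-representative with probability at least $1-Ce^{-c\min\{N,V-N\}}$. For small $\delta$, the regularity constants are then independent of $V$, so Theorem 4.2 applies at constant dimension. There are two consequences.

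- With ordinary weight decay, the transition occurs at $N/V=p_c(A)$. For normal $A$, observing one tenth of the states shrinks the unseen logits by a factor of nine, although the training fit is perfect.
- With a fixed $\rho>p_c(A)$, a sufficiently large *constant* $N$ gives exact transfer to the whole vocabulary with high probability. Only the decay on the unseen rows needs to be weakened.

### 5.1 Proof Overview

The mechanism is visible for $r=1$, $A=1$ and a $0$-representative split. Let the output embedding be $y_j/a$. Let the input embedding be $ay_i$ on $\mathcal S$ and $\zeta ay_i$ on $\mathcal U$. After optimizing over $a$, the square of the objective in (2) is
$$2\sqrt{\rho+(1-\rho)\zeta^2}+2\sqrt{\rho(1-\rho)}\,|1-\zeta|.$$
The first term charges for giving unseen states an input role. The second charges for separating the two roles. The minimum is at $\zeta=\min\{1,\rho/(1-\rho)\}$.

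The general proof has three steps. We first characterize the factorization that defines $\Pi$. We then show that the correct completion has a certificate exactly when (3) holds. Finally, we prove continuity in the feature moments and construct the solution below the threshold.

## 6 Models with Attention

For a context $c\in[V]^n$, let the logits be $U\phi_\theta(e_{c_1},\dots,e_{c_n})$, where $e_i$ is row $i$ of $E$ and $\phi_\theta$ is a network with values in $\mathbb R^k$. The penalty is $\frac\mu2\|X\|_D^2+\frac\gamma2\|W\|_{\rm F}^2+\omega(\theta)$.

Call the network *scalable* if, for every $\theta$ and $t\ge1$, some $\theta'$ satisfies $\omega(\theta')\le\omega(\theta)$ and $\phi_{\theta'}(t\,\cdot)=t\phi_\theta(\cdot)$. This covers weight-decayed transformers of any depth with softmax attention, residual connections, ReLU layers and rotary positions, without biases or normalization. Indeed, it suffices to divide the query and key matrices by $t$.

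A parameter is *norm-minimal* if no parameter with the same predictions on $\mathcal S^n$ has a smaller penalty. When the training contexts lie in $\mathcal S^n$, this includes every global minimizer of the regularized loss and every minimum-penalty interpolant.

**Theorem 6.1 (Observed tokens hold half of the norm).** *Let the network be scalable and $d\ge2k$. Every norm-minimal parameter satisfies*
$$\sum_{i\in\mathcal S}\nu_i\|x_i\|^2\ge\sum_{j\in\mathcal U}\nu_j\|x_j\|^2.\tag{4}$$
*Suppose further that the weight decay is ordinary, and that the vocabulary is partitioned into synonym classes, each with the same fraction $p<1/2$ of its tokens in $\mathcal S$. If the predictions $P(j\mid c)$ of a norm-minimal model depend only on the classes of $j,c_1,\dots,c_n$, then they are uniform.*

Hence, for any nonuniform language that respects the synonyms, a minimum-penalty model that is correct on $\mathcal S^n$ errs on some context containing an unseen token.

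## 7 Conclusion

Once trainable projections surround a tied embedding, transfer depends on whether sharing coordinates is cheaper than separating them. We determined the outcome exactly and showed that gradient descent reaches it at constant embedding dimension. Our training theorem uses population gradients and a small learning rate for the projections, and our attention theorem concerns minimizers. Convergence rates, sampled transitions and the effect of normalization layers remain open.

## Proof Organization

Appendix A fixes notation and states the external results that we use. Appendices B and C prove Theorems 4.1 and 4.2, following the steps of Section 4.1. Appendix D proves the results on transfer, and Appendix E proves Theorem 6.1.

## A Setup for the Proofs

The rows of $X,E,U$ are $x_j,e_j,u_j$. When needed, we extend $E^\star$ and $Z^\star$ by zero rows on $\mathcal U$. The loss $\mathcal E_{\mathcal S}$ is convex in $Z$. Its gradient $G$ has rows $(P_{i,:}-Q_{i,:})/N$ on $\mathcal S$ and zero rows on $\mathcal U$, so $G\mathbf 1=0$. For $i\in\mathcal S$, regularity gives $|Z^\star_{ij}|\le B^2$ and $e^{-2B^2}\le VQ_{ij}\le e^{2B^2}$.

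We use three published facts.

**(F1)** The singular values of a standard Gaussian $d\times n$ matrix with $n\le d$ lie in $[\sqrt d-\sqrt n-t,\sqrt d+\sqrt n+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).

**(F2)** Let $f$ be $C^2$ with $\|\nabla^2f\|\le L$, and let $0<h<1/L$. The initial points from which gradient descent converges to a stationary point that is not an SOSP form a null set (Lee et al., 2019).

**(F3)** If $f$ is real analytic, bounded gradient descent iterates with $f(z_{t+1})\le f(z_t)-\frac h2\|\nabla f(z_t)\|^2$ converge to a stationary point (Absil et al., 2005).

## B Proof of Theorem 4.1

### B.1 Step 1: Extract a Certificate

**Definition B.1.** A matrix $\Gamma=[\Gamma_1,\Gamma_2]$ of the same shape as $[E,U]$ *certifies* $(E,U)$ if the following hold.

- **(C1)** $\Gamma^\top D\Gamma\preceq I$, the rows of $\Gamma_1$ on $\mathcal U$ vanish, and $\mathbf 1^\top D\Gamma_2=0$.
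- **(C2)** The matrix $H=\Gamma^\top D[E,U]$ is symmetric positive semidefinite, its diagonal blocks satisfy $H_{11}=H_{22}=:\Lambda$, and $[E,U]=\Gamma H$.

Condition (C2) gives
$$H^2=[E,U]^\top D[E,U],\qquad\Lambda^2=\Gamma_1^\top D\,EU^\top D\,\Gamma_2.\tag{5}$$
In particular, $\|D^{1/2}[E,U]\|_*=\operatorname{tr}H=2\operatorname{tr}\Lambda$. By (C1), the expression for $\Lambda^2$ depends on $EU^\top$ only through $\mathcal L(E_{\mathcal S}U^\top)$.

**Lemma B.2.** *Let $d>2k$ and $\lambda=\sqrt{\mu\gamma}$. At every SOSP of $\mathcal F$, the pair $(E,U)$ is certified by*
$$\Gamma=-\lambda^{-1}D^{-1}[GU,\ G^\top E].$$

*Proof.* The last two conditions in (C1) follow from the support of $G$ and from $G\mathbf 1=0$. Stationarity reads
$$\mu X=\lambda\Gamma W^\top,\qquad\gamma W=\lambda X^\top D\Gamma.$$
Put $H=(\lambda/\mu)W^\top W\succeq0$. Since $\lambda/\mu=\gamma/\lambda$, these equations give $XW=\Gamma H$ and $\Gamma^\top DXW=H$. The diagonal blocks of $H$ are $-U^\top G^\top E/\lambda$ and its transpose. They are symmetric, hence equal. This proves (C2).

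Choose a unit vector $w$ with $W^\top w=0$. The first stationarity equation gives $Xw=0$. Therefore
$$(X+taw^\top)(W+twb^\top)=XW+t^2ab^\top$$
for all vectors $a,b$. The second derivative of $\mathcal F$ along this line is
$$\mu\|a\|_D^2+\gamma\|b\|^2-2\lambda a^\top D\Gamma b\ge0.$$
Taking $a=(\lambda/\mu)\Gamma b$ yields $\|\Gamma b\|_D\le\|b\|$. ∎

### B.2 Step 2: Turn Small Loss into Zero Loss

**Lemma B.3.** *There is $\epsilon_0(r,B,\kappa)>0$ such that every pair $(E,U)$, with any number of columns, that satisfies $GU=0$, $G^\top E=0$ and $\mathcal E_{\mathcal S}\le\epsilon_0$ is interpolating.*

*Proof.* In this proof, restrict $G$ to its rows in $\mathcal S$ and let $Z=\mathcal L(E_{\mathcal S}U^\top)$. Then
$$GZ^\top=0,\qquad G^\top Z=0.\tag{6}$$
Let $\mathbb E_i$ and $\mathbb E_j$ be the uniform averages over $\mathcal S$ and $[V]$, and let $\mathbb E$ be their product. Constants $C$ depend only on $(r,B,\kappa)$. Define
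$$v_{ij}=V(P_{ij}-Q_{ij}),\qquad\ell_{ij}=\log(P_{ij}/Q_{ij}),\qquad\chi_{ij}=v_{ij}\ell_{ij}\ge0,$$
$$\alpha_i=\mathbb E_j\chi_{ij},\qquad\beta_j=\mathbb E_i\chi_{ij},\qquad J=\mathbb E\chi_{ij}.$$
The error $\Delta=Z-Z^\star$ has entries $\ell_{ij}-\bar\ell_i$, where $\bar\ell_i=\mathbb E_j\ell_{ij}$.

Entrywise, $v=VQ(e^\ell-1)$. Thus, for every $\tau\in(0,1)$,
$$|\ell|\le C(\chi+\sqrt\chi),\qquad|v|\le\tau\chi+C_\tau\sqrt\chi.\tag{7}$$
The first bound follows from $\chi\ge C^{-1}\min\{\ell^2,|\ell|\}$. For the second, $|v|\le\tau\chi$ when $|\ell|\ge1/\tau$, and $v^2\le e^{2B^2+1/\tau}\chi$ otherwise.

**Rows.** The diagonal of the first identity in (6) gives $\mathbb E_jv_{ij}Z_{ij}=0$. Since also $\mathbb E_jv_{ij}=0$,
$$\alpha_i=-\mathbb E_jv_{ij}Z^\star_{ij}\le B^2\,\mathbb E_j|v_{ij}|\le2B^2.$$
Averaging over $i$ and using Pinsker's inequality gives $J\le B^2\sqrt{2\mathcal E_{\mathcal S}}$. Moreover, (7) gives $\mathbb E_j|\ell_{ij}|\le C\sqrt{\alpha_i}\le C$.

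**Columns.** The diagonal of the second identity in (6) gives $\mathbb E_iv_{ij}Z_{ij}=0$. Hence
$$\beta_j=\mathbb E_iv_{ij}(\bar\ell_i-Z^\star_{ij})\le C\,\mathbb E_i|v_{ij}|\le C\tau\beta_j+CC_\tau\sqrt{\beta_j}.$$
A small constant $\tau$ shows that $\beta_j\le C$.

**The total error.** Put
$$a=\Delta U^\star(U^{\star\top}U^\star)^{-1},\qquad b=\Delta^\top E^\star(E^{\star\top}E^\star)^{-1}.$$
By regularity and the preceding bounds, their rows satisfy
$$\|a_i\|\le C\,\mathbb E_j|\Delta_{ij}|\le C\sqrt{\alpha_i},\qquad\|b_j\|\le C\,\mathbb E_i|\Delta_{ij}|\le C\big(\sqrt{\beta_j}+\sqrt J\big).$$
So all these rows are bounded by $C$, and both mean squared row norms are at most $CJ$.

The columns of $E^\star+a$ lie in the column space of $Z$, and those of $U^\star+b$ lie in its row space. By (6), $G^\top E^\star=-G^\top a$ and $GU^\star=-Gb$. Using (7) and the Cauchy–Schwarz inequality,
$$J=-\operatorname{tr}(E^{\star\top}GU^\star)=-\operatorname{tr}(a^\top Gb)\le\mathbb E\,|v_{ij}|\|a_i\|\|b_j\|\le C\tau J+CC_\tau J^{3/2}.$$
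For a small constant $\tau$, this gives $J\le CJ^{3/2}$. Since $J\le B^2\sqrt{2\epsilon_0}$, a small $\epsilon_0$ forces $J=0$. ∎

### B.3 Step 3: Prove Uniqueness

**Lemma B.4.** *A certified interpolating pair can be reduced, without changing $EU^\top$, to a certified pair with $r$ columns and $\Lambda\succ0$. The reduced pair solves (2), and every solution has the form $(EO,UO)$ with $O$ orthogonal.*

*Proof.* **Reduction.** By (5), $\Lambda$ has rank at most $r$. Multiply $E,U,\Gamma_1,\Gamma_2$ on the right by a common orthogonal matrix that diagonalizes $\Lambda$. Since $H\succeq0$, each zero diagonal entry of $H$ lies in a zero row and column. The corresponding columns of $[E,U]=\Gamma H$ vanish. Deleting them from $[E,U]$ and from $\Gamma$ preserves (C1), (C2) and $EU^\top$. At most $r$ columns remain in each factor, and exactly $r$ remain because $Z^\star$ has rank $r$.

**Optimality.** Let $(E',U')$ be feasible for (2). By uniqueness of rank factorizations,
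$$E'_{\mathcal S}=E_{\mathcal S}T,\qquad U'=UT^{-\top}+\mathbf 1\beta^\top$$
for an invertible $T$ and a vector $\beta$. After a common rotation of $E'$ and $U'$, we may assume that $T$ is symmetric positive definite. Take a polar decomposition $[E',U']=\Gamma'H'$, where $\Gamma'^\top D\Gamma'\preceq I$, $H'\succeq0$, and $\operatorname{tr}H'$ is the objective value of $(E',U')$. By (C1),
$$\operatorname{tr}H'\ge\operatorname{tr}(\Gamma^\top D\Gamma'H')=\operatorname{tr}\big(\Lambda(T+T^{-1})\big)\ge2\operatorname{tr}\Lambda.\tag{8}$$
Thus $(E,U)$ solves (2).

**Equality.** Suppose that equality holds throughout (8). Then $T=I$. Also,
$$\|(\Gamma-\Gamma')H'^{1/2}\|_D^2=\operatorname{tr}(\Gamma^\top D\Gamma H')+\operatorname{tr}(\Gamma'^\top D\Gamma'H')-2\operatorname{tr}H'\le0.$$
It follows that $[E',U']=\Gamma H'$ and $\operatorname{tr}((I-\Gamma^\top D\Gamma)H')=0$. Both factors in this trace are positive semidefinite, so
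$$H'=\Gamma^\top D\Gamma H'=\Gamma^\top D[E',U'].$$
Hence both diagonal blocks of $H'$ equal $\Lambda$, and
$$\mathbf 1\beta^\top=U'-U=\Gamma_1(H'_{12}-H_{12}).$$
The right side vanishes on the nonempty set $\mathcal U$, so $U'=U$. Then $H'_{12}=\Gamma_1^\top DU'=H_{12}$, which gives $H'=H$ and $E'=E$. ∎

*Proof of Theorem 4.1.* Fix the instance and the dimensions. Consider any sequence of SOSPs with $\lambda\to0$ and $\mathcal E_{\mathcal S}\le\epsilon_0$. The loss bound keeps $P_{ij}$ away from zero for $i\in\mathcal S$, so the centered observed logits are bounded. The certificates of Lemma B.2 are bounded by (C1). By (5), $\Lambda$ is bounded, and therefore so are $H$ and $[E,U]=\Gamma H$.

Every subsequence thus has a further subsequence converging to a certified pair with loss at most $\epsilon_0$. Since $[GU,G^\top E]=-\lambda D\Gamma\to0$, Lemma B.3 shows that this pair is interpolating.

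Such sequences exist. Take $k=r$, $d=2r+1$, and global minimizers of $\mathcal F$ with $\mu=\gamma\to0$. Their loss tends to zero by comparison with a fixed interpolating parameter. Lemma B.4 now proves (a). It also shows that every subsequential limit above has logit table $Z^\infty$, which proves (b). ∎

The proof also shows that every solution of (2) has a certificate with $\Lambda\succ0$. Since $\Gamma_1$ vanishes on $\mathcal U$, condition (C2) then gives
$$E_{\mathcal U}=U_{\mathcal U}\Lambda^{-1}H_{21}.\tag{9}$$

## C Proof of Theorem 4.2

**Lemma C.1.** *Fix $W$ with $2k$ singular values in $[1/4,2]$, where $k\ge r$. Every SOSP of $f(X)=\mathcal E_{\mathcal S}+\frac\mu2\|X\|_D^2$ satisfies*
$$f(X)\le16B^2\mu+C_\mu/k,$$
*where $C_\mu$ depends only on $(\mu,B,\rho_0)$.*

*Proof.* **Average norms.** Stationarity gives
$$\mu\nu_jx_j=-\sum_lG_{jl}W_1u_l-\sum_iG_{ij}W_2e_i.\tag{10}$$
Convexity of the loss of row $i$ gives
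$$-\langle G_{i,:},Z_{i,:}\rangle\le-\langle G_{i,:},Z^\star_{i,:}\rangle\le2B^2/N.$$
Hence $\mu\|X\|_D^2=-2\langle G,Z\rangle\le4B^2$. We have $\nu_j\ge\rho_0/V$ for all $j$, and $\nu_j\ge\rho_0/N$ on $\mathcal S$. So the averages of $\|x_j\|^2$ over $[V]$ and over $\mathcal S$ are at most $C_\mu$.

**The largest row.** Let $j$ attain $s=\max_l\|x_l\|$, and let bars denote averages over $[V]$. Take the inner product of (10) with $x_j-\bar x$. The left side is at least $\mu\nu_j(s^2-C_\mu s)$.

The first term on the right vanishes unless $j\in\mathcal S$. In that case it equals
$$-\langle G_{j,:},Z_{j,:}\rangle+\sum_lG_{jl}u_l^\top\bar e\le\frac{2B^2+8s\|\bar x\|}N\le C_\mu(1+s)\nu_j.$$
The second term is $N^{-1}\sum_{i\in\mathcal S}(Q_{ij}-P_{ij})z_{ij}$, where $z_{ij}=e_i^\top(u_j-\bar u)$ is the centered logit. Jensen's inequality gives $P_{ij}\le e^{z_{ij}}/V$, so $-P_{ij}z_{ij}\le1/V$. Also, $Q_{ij}z_{ij}\le8e^{2B^2}s\|x_i\|/V$. This term is therefore at most $C_\mu(1+s)\nu_j$ as well. We conclude that $s\le C_\mu$.

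**Curvature.** Let $O\in\mathbb R^{k\times r}$ be uniformly distributed among matrices with orthonormal columns. With $W^\dagger$ the pseudoinverse, put
$$\dot X=[E^\star O^\top,\ U^\star O^\top]W^\dagger.$$
Then $\|\dot X\|_D^2\le32B^2$. Along $\dot X$, the second variation of $Z$ is $2Z^\star$, and the first is
$$\dot Z_{ij}=u_j^\top Oe_i^\star+e_i^\top Ou_j^\star.$$
Thus $\mathbb E_O\dot Z_{ij}^2\le16B^2s^2/k$. The Hessian of $f$ along $\dot X$ equals
$$\frac1N\sum_{i\in\mathcal S}\operatorname{Var}_{j\sim P_{i,:}}(\dot Z_{ij})+2\langle G,Z^\star\rangle+\mu\|\dot X\|_D^2.$$
It is nonnegative, so averaging over $O$ gives $-\langle G,Z^\star\rangle\le8B^2s^2/k+16B^2\mu$. Finally, convexity gives
$$\mathcal E_{\mathcal S}\le\langle G,Z-Z^\star\rangle=-\tfrac\mu2\|X\|_D^2-\langle G,Z^\star\rangle.\qquad∎$$

*Proof of Theorem 4.2.* **Parameter choices.** Set $\mu=\epsilon_0/(64B^2)$. Choose $k_0\ge r$ so that the bound in Lemma C.1 is at most $\epsilon_0/2$ for $k\ge k_0$. Take $\gamma\le\epsilon_0/(16k)$ small enough for Theorem 4.1(b).

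Let $\mathcal B$ be the set of initializations for which the singular values of $W_0$ lie in $[1/4,2]$ and $X_0$ lies in a large closed ball. By (F1) with $t=\sqrt d/4$, we can arrange that $\Pr(\mathcal B)>1-3e^{-d/32}$. On $\mathcal B$, we have $\frac\gamma2\|W_0\|_{\rm F}^2\le\epsilon_0/4$.

**Convergence.** The set $\mathcal K=\{\mathcal F\le\max_{\mathcal B}\mathcal F\}$ is compact. Multiply $\mathcal F$ by a smooth compactly supported function that equals one within distance one of $\mathcal K$. Let $L$ bound the gradient and the Hessian of the product, and take $h<1/L$.

For every $\eta\in[0,1]$, a step from $\mathcal K$ has length less than one and decreases $\mathcal F$ by at least
$$\tfrac h2\big(\|\nabla_X\mathcal F\|_{\rm F}^2+\eta\|\nabla_W\mathcal F\|_{\rm F}^2\big).$$
So the iterates remain in $\mathcal K$, where the cutoff has no effect. For $\eta>0$, the recursion (1) is gradient descent in the coordinates $(X,W/\sqrt\eta)$. By (F2) and (F3), it converges to an SOSP of $\mathcal F$ for almost every initialization in $\mathcal B$. For $\eta=0$, the same facts and Fubini's theorem give almost sure convergence to an SOSP of $f$.

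**Entering the low-loss region.** For $\eta=0$, Lemma C.1 gives $\lim_t\mathcal F\le3\epsilon_0/4$. Hence $\mathcal F<\epsilon_0$ at some finite time. The iterate at that time is continuous in $\eta$. Thus, for almost every initialization in $\mathcal B$, the event
$$\mathcal A_\eta=\{\mathcal F(X_t,W_t)<\epsilon_0\text{ for some }t\}$$
occurs for all sufficiently small $\eta$. Fatou's lemma gives $\Pr(\mathcal B\cap\mathcal A_\eta)\ge1-3e^{-d/32}$ for all sufficiently small $\eta>0$. On this event, the limit is almost surely an SOSP, and its loss is below $\epsilon_0$ by monotonicity. Theorem 4.1(b) completes the proof. ∎

## D Proofs of Theorem 5.3 and Corollary 5.4

### D.1 Step 1: Characterize the Reading Share

For any factorization $A=R_1R_2^\top$, define $M$ as in Definition 5.2 and put $\Psi=[\Psi_1,\Psi_2]=M^{-1}[R_1,R_2]$. Then $\Psi\Psi^\top=I$, and both blocks are invertible. Call the factorization *balanced* if
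$$R_1^\top M^{-1}R_1=R_2^\top M^{-1}R_2.$$
Equivalently, $\Psi^\top M\Psi$ has equal diagonal blocks.

**Lemma D.1.** *The minimizing factorizations are exactly the balanced ones, and they are unique up to a common right rotation. The map $A\mapsto\Pi=\Psi_1\Psi_1^\top$ is continuous. Moreover, $1/2\le p_c<1$, with $p_c=1/2$ exactly when $A$ is normal.*

*Proof.* The objective equals $\operatorname{tr}M$, and a minimizer exists by coercivity. For symmetric $\xi$, its derivative along $(R_1e^{t\xi},R_2e^{-t\xi})$ is
$$\operatorname{tr}\big(\xi(R_1^\top M^{-1}R_1-R_2^\top M^{-1}R_2)\big).$$
So minimizers are balanced.

Conversely, let a factorization be balanced, with common value $\Lambda\succ0$. Up to rotation, any other factorization is $R'=[R_1T,R_2T^{-1}]$ with $T\succ0$. Then
$$\|R'\|_*\ge\operatorname{tr}(\Psi^\top R')=\operatorname{tr}\big(\Lambda(T+T^{-1})\big)\ge2\operatorname{tr}\Lambda=\operatorname{tr}M,$$
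and equality requires $T=I$. Continuity follows because minimizers are locally bounded in $A$ and limits of balanced factorizations are balanced.

We have $I-\Pi=\Psi_2\Psi_2^\top\succ0$ and $\operatorname{tr}(M\Pi)=\frac12\operatorname{tr}M$. Hence $1/2\le p_c<1$, and $p_c=1/2$ exactly when $\Pi=I/2$. In that case, after a rotation, $R_2=M/\sqrt2$ and $R_1=MO/\sqrt2$ with $O$ orthogonal. Balance says that $O$ commutes with $M$, so $A=M^2O/2$ is normal. Conversely, the polar factors of a normal $A$ commute and give a balanced factorization of this form. ∎

For the example in Section 5, take $R_1=\operatorname{diag}(\sqrt a,\sqrt b)$ and let $R_2$ be $R_1$ with its rows exchanged. This factorization is balanced, with $M=\sqrt{a+b}\,I$ and $\Pi=\operatorname{diag}(a,b)/(a+b)$.

### D.2 Step 2: Decide When the Correct Completion Is Certified

*Proof of Theorem 5.3.* Fix a balanced factorization. Let $\Sigma\succ0$ be the left side of (3), and let
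$$K=\begin{pmatrix}\Psi_1\\m^\top\Psi_1^{-\top}\end{pmatrix}.$$
The right side of (3) is $KK^\top$. We claim that (3) holds exactly when some $\Gamma_1$ supported on $\mathcal S$ satisfies
$$[Y,\mathbf 1]^\top D\Gamma_1=K,\qquad\Gamma_1^\top D\Gamma_1\preceq I.\tag{11}$$
Indeed, by orthogonal projection, the least value of $\Gamma_1^\top D\Gamma_1$ under the linear constraint is $K^\top\Sigma^{-1}K$. This is at most $I$ exactly when $KK^\top\preceq\Sigma$.

**Sufficiency.** Given (11), define $\Gamma_2$ by $\Gamma_1\Psi_1^\top+\Gamma_2\Psi_2^\top=Y$. Multiplying this equation by $\mathbf 1^\top D$ and by $Y^\top D$ gives $\mathbf 1^\top D\Gamma_2=0$ and $Y^\top D\Gamma=\Psi$.

The symmetric matrix $I-\Gamma^\top D\Gamma$ therefore annihilates the range of $\Psi^\top$. By (11), its quadratic form is nonnegative on $\mathbb R^r\times\{0\}$. These two subspaces span $\mathbb R^{2r}$ because $\Psi_2$ is invertible. This proves (C1).

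Take $[E,U]=Y[R_1,R_2]=YM\Psi$. Then $H=\Psi^\top M\Psi$ and $\Gamma H=[E,U]$, so (C2) holds. Lemma B.4 gives $Z^\infty=YAY^\top$.

**Necessity.** Suppose that $\operatorname{softmax}(Z^\infty)=Q$, and let $(E,U)$ be a solution of (2) with certificate $\Gamma$. Comparing rank factorizations of $\mathcal L(\log Q)$ gives
$$E=YR_1,\qquad U=YR_2+\mathbf 1\beta^\top,\qquad R_1R_2^\top=A.$$
Substitute these into (9). Since $[Y_{\mathcal U},\mathbf 1]$ has full column rank,
$$R_1=R_2\Lambda^{-1}H_{21},\qquad\beta^\top\Lambda^{-1}H_{21}=0.$$
The first equation makes $H_{21}$ invertible, so $\beta=0$.

Thus $[E,U]=YM\Psi$, with $M$ and $\Psi$ defined by this factorization. Equation (5) gives $H=\Psi^\top M\Psi$, so the factorization is balanced. Canceling $M\Psi$ in the two equations of (C2) gives $Y^\top D\Gamma=\Psi$ and $Y=\Gamma\Psi^\top$. The latter implies $m^\top=\mathbf 1^\top D\Gamma_1\Psi_1^\top$. Hence (11) holds, and so does (3). ∎

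### D.3 Step 3: Pass to Representative Splits

*Proof of Corollary 5.4.* **Part (a).** We have $Y^\top DY\to I$, so the change of coordinates required by Theorem 5.3 tends to the identity. The left side of (3) tends to $pI$. By Lemma D.1, the right side tends to $\operatorname{diag}(\Pi(A),0)$. So (3) eventually holds if $p>p_c(A)$.

**Continuity in the moments.** Let $\Phi$ have rows $(\hat y_i,0)$ on $\mathcal S$ and $(0,\hat y_i)$ on $\mathcal U$. A pair with $r$ columns is interpolating exactly when
$$E_{\mathcal S}=Y_{\mathcal S}R_1,\qquad U=YR_2+\mathbf 1\beta^\top,\qquad R_1R_2^\top=A\tag{12}$$
for some $R_1,R_2,\beta$. By (9) and (12), the columns of a solution of (2) lie in the range of $\Phi$. Projecting its certificate $D$-orthogonally onto this range preserves (C1) and (C2). We may therefore write $[E,U]=\Phi\mathsf M$ and $\Gamma=\Phi\mathsf G$.

The conditions (C1), (C2) and (12) are closed conditions on the matrices $\mathsf M$, $\mathsf G$ and $\Phi^\top D\Phi$, whose sizes depend only on $r$. The last matrix tends to $\operatorname{diag}(pI,(1-p)I)$. Thus (C1) bounds $\mathsf G$, and (5) bounds $H$ and $\mathsf M=\mathsf GH$.

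Consider the reference instance with $\rho=p$ in which $\mathcal S$ and $\mathcal U$ each have $2r$ states, whose features are $\pm\sqrt r$ times the coordinate vectors. This instance is $0$-representative. Every limit point of $(\mathsf M,\mathsf G)$ defines a certified interpolating pair for it. By Lemma B.4, the coefficients of $Z^\infty$ in the basis $\Phi$ converge to those of the reference instance. The features are bounded and their moments converge, so it suffices to prove (b) and (c) for that instance.

**Part (b).** For the reference instance, (3) reads $pI\succeq\Pi(A)$. If $p<p_c(A)$, Theorem 5.3 shows that its centered unseen logits have nonzero error.

**Part (c).** For $p>1/2$, the sufficiency proof gives $Z^\infty=YAY^\top$. Let $p\le1/2$ and $\zeta=p/(1-p)$. Write $A=A_+O$ with $A_+\succ0$ and $O$ orthogonal. These factors commute because $A$ is normal. Put $\Lambda=(p(1-p))^{1/4}A_+^{1/2}$, and list the rows in $\mathcal S$ first. Define
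$$\Gamma=\begin{pmatrix}Y_{\mathcal S}O/\sqrt p&0\\0&Y_{\mathcal U}/\sqrt{1-p}\end{pmatrix},\qquad H=\begin{pmatrix}\Lambda&\sqrt\zeta\,O^\top\Lambda\\\sqrt\zeta\,\Lambda O&\Lambda\end{pmatrix}.$$
Then $\Gamma^\top D\Gamma=I$ and $\mathbf 1^\top D\Gamma_2=0$. Also $H\succeq0$, since $\zeta\le1$ and $O$ commutes with $\Lambda$. So $\Gamma$ certifies the pair $[E,U]=\Gamma H$, which is
$$U=\frac{Y\Lambda}{\sqrt{1-p}},\qquad E_{\mathcal S}=\frac{Y_{\mathcal S}O\Lambda}{\sqrt p},\qquad E_{\mathcal U}=\zeta\,\frac{Y_{\mathcal U}O\Lambda}{\sqrt p}.$$
Its observed logits are $Y_{\mathcal S}AY^\top$, and its unseen logits are $\zeta Y_{\mathcal U}AY^\top$. Lemma B.4 identifies these with $Z^\infty$. ∎

## E Proof of Theorem 6.1

We compare a norm-minimal parameter with others that make the same predictions on $\mathcal S^n$.

**Rescaling.** The change $(X,W)\mapsto(tX,W/t)$ for $t>0$ shows that $\mu\|X\|_D^2=\gamma\|W\|_{\rm F}^2$. By scalability, $(W_1,W_2,\theta)\mapsto(tW_1,W_2/t,\theta')$ preserves the logits for every $t\ge1$. Letting $t\downarrow1$ shows that $\|W_1\|_{\rm F}\ge\|W_2\|_{\rm F}$. Therefore
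$$\gamma\|W_1\|_{\rm F}^2\ge\tfrac\mu2\|X\|_D^2.\tag{13}$$

**Separating the roles.** In dimension $2d$, set $x_i'=(x_i,tx_i)$ on $\mathcal S$ and $x_j'=(x_j,0)$ on $\mathcal U$. Let
$$W_1'=\frac1{1+t^2}\begin{pmatrix}W_1\\tW_1\end{pmatrix},\qquad W_2'=\begin{pmatrix}W_2\\0\end{pmatrix}.$$
This preserves $E_{\mathcal S}$ and $U$. Since $d\ge2k$, some $O\in\mathbb R^{2d\times d}$ with orthonormal columns has a range containing that of $W'$. The pair $(X'O,O^\top W')$ has dimension $d$, the same product, and no larger penalty. Norm-minimality therefore gives
$$\mu t^2\sum_{i\in\mathcal S}\nu_i\|x_i\|^2-\frac{\gamma t^2}{1+t^2}\|W_1\|_{\rm F}^2\ge0.$$
Divide by $t^2$, let $t\to0$, and apply (13). This proves (4).

**Synonyms.** Suppose that the predictions depend only on synonym classes. Let $\pi$ map each token to a fixed member of its class with least embedding norm, and replace every $x_j$ by $x_{\pi(j)}$. The new logit of $(c,j)$ is the old logit of $(\pi(c),\pi(j))$. This equals the old logit of $(\pi(c),j)$, because synonyms have equal probabilities. The new prediction is thus $P(\cdot\mid\pi(c))=P(\cdot\mid c)$.

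By norm-minimality, the original embedding norms must have been constant on each class. Hence $\|X_{\mathcal S}\|_{\rm F}^2=p\|X\|_{\rm F}^2$. Since $p<1/2$, inequality (4) forces $X=0$, and all logits vanish. ∎
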